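# Query-optimal gradients for quantum Boltzmann machines with hidden units, without a spectral assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries to the Hamiltonian and to the data are needed to estimate the whole gradient of the relative entropy for a quantum Boltzmann machine with hidden units. Earlier general algorithms depend on the smallest eigenvalue of the visible state $\sigma_v$, which is always exponentially small. Ours needs only a bound $\kappa\ge\mathrm{Tr}[\rho\sigma_v^{-1}]$, where $\rho$ is the data. It finds all $D$ components to error $\epsilon$ with $\tilde O\big(\alpha\sqrt D\,(\sqrt{N/z}+\kappa\sqrt{N_h/z})/\epsilon\big)$ Hamiltonian queries and $\tilde O(\sqrt{D\kappa}/\epsilon)$ data queries. Here $\alpha$ normalizes the Hamiltonian, $N$ and $N_h$ are the total and hidden dimensions, and $z$ is a lower bound on the partition function. We prove lower bounds that match in all of these parameters at once, up to logarithms, when $z\le N_h$ and $\kappa/D$ exceeds a polylogarithmic threshold. A sharper form of the bounds covers $z>N_h$. We also show that the gradient can be estimated in polynomial time whenever $\kappa$ is polynomial and purified Gibbs states can be prepared efficiently.

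## 1 Introduction

A generative model for quantum data is a short list of parameters from which a device can reproduce an unknown state $\rho$. In a quantum Boltzmann machine [2, 3] the parameters are the couplings of a Hamiltonian on $n_v$ visible and $n_h$ hidden qubits,
$$H=H(\theta)=H_0+\sum_{j=1}^D\theta_jG_j,\qquad G_j=G_j^\dagger,\quad\|G_j\|\le1 .$$
The model is the visible marginal of the thermal state:
$$\sigma=e^{-H}/Z,\qquad Z=\mathrm{Tr}\,e^{-H},\qquad \sigma_v=\mathrm{Tr}_h\,\sigma .$$
We write $N_v=2^{n_v}$, $N_h=2^{n_h}$ and $N=N_vN_h=2^n$. Training minimizes $S(\rho|\sigma_v)=\mathrm{Tr}[\rho\log\rho]-\mathrm{Tr}[\rho\log\sigma_v]$, and each step requires the gradient $g=\nabla_\theta S(\rho|\sigma_v)$.

Without hidden units, $g$ is a difference of two expectation values [3, 4]. Machines with classical visible units also admit special methods [5]. Wiebe and Wossnig gave the first algorithm for general machines [1, Theorem 5]. For a $d$-sparse Hamiltonian its stated cost is $\tilde O(\sqrt{N/z}\,D\,d\|H\|/\epsilon^3)$, apart from a factor polynomial in $n_h$. Their proof keeps the spectrum of $\sigma_v$ away from zero, but the stated cost does not display this dependence. They asked for lower bounds, asked whether linear scaling in the size of the couplings is optimal, and suggested that $D$ might be reduced to $\sqrt D$.

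The best later algorithm we know of is due to Wilde [6]. It assumes $\sigma_v\succeq\lambda I$. For each component it repeats, about $(\lambda\epsilon)^{-2}$ times, a circuit that uses $\tilde O(1/\lambda)$ Gibbs state preparations. With the preparation routine of [7], the whole gradient takes
$$\tilde O\big(\alpha\sqrt{N/z}\;D\,\lambda^{-3}\epsilon^{-2}\big)\tag{1}$$
Hamiltonian queries, where $\alpha=d\|H\|$ in the sparse case. Since $\lambda\le2^{-n_v}$, the cost is exponential even when Gibbs states are easy to prepare.

**Our contribution:** We replace $1/\lambda$ by any number $\kappa\ge\mathrm{Tr}[\rho\sigma_v^{-1}]$ and determine the resulting query complexity, with the cost of Gibbs state preparation included.

- Theorem 3 gives the upper bound. Even with the crude choice $\kappa=1/\lambda$, it improves (1) by a factor of at least $\sqrt{DN_v}/(\lambda^2\epsilon)$, up to logarithms.
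- Theorem 5 removes all dependence on the dimension from the query count when a Gibbs state preparation is supplied.
- Theorems 6 and 7 give lower bounds matching Theorem 3. In particular, for block-encoded Hamiltonians the factors $\sqrt D$ and $\alpha$ are both optimal.

We use the data through a circuit that purifies $\rho$ and through its inverse, as amplitude estimation does in the variational algorithm of [1]. The general algorithms of [1, 6] need only copies of $\rho$.

Several tools are borrowed. These are singular value transformation [8], the belief propagation formula [9] in the form used by Wilde [6], and the use of a square-root factor of a density matrix [10]. Lemma 8 is a form of the augmentation and preconditioning methods for linear systems in [11–13]. Lemma 9 adapts the use of quantum gradient estimation [14, 15] for many observables [16, 17]. The lower bounds combine the adversary method [18], the hardness of counting [19], and a Hadamard transform argument of the kind used in [20]. The new ingredients are the representation in Lemma 2, its evaluation scale by scale, and the hard Boltzmann machines.

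## 2 Training Boltzmann Machines

A circuit is an *$a$-encoding* of a matrix $X$ if $X/a$ is the block obtained by fixing its ancillas to zero at the input and the output. The matrix may be rectangular, so vectors and numbers are included.

**Definition 1.** In the *gradient problem* we may call the following unitaries, their inverses and their controlled versions:

- $O_H$, an $\alpha$-encoding of $H$, with $\alpha\ge1$;
- $O_G=\sum_j|j\rangle\langle j|\otimes U_j$, where $U_j$ is a $1$-encoding of $G_j$;
- $O_\rho$, which prepares a purification $|\rho\rangle$ of $\rho$.

We are given $\epsilon\in(0,1/2]$ and numbers $z,\kappa>0$, and are promised that
$$H\succeq0,\qquad z\le Z,\qquad \mathrm{Tr}[\rho\sigma_v^{-1}]\le\kappa .$$
The task is to output $\mathcal G$ such that $\|\mathcal G-g\|_{\max}\le\epsilon$ with probability at least $2/3$.

The condition $H\succeq0$ fixes the zero of energy. The choice $\kappa=1/\lambda$ is always allowed, but $\kappa$ can be much smaller. If $\rho\preceq C\sigma_v$, then $\sigma_v^{-1/2}\rho\sigma_v^{-1/2}$ has norm at most $C$, so $\kappa=C\,\mathrm{rank}\,\rho$ is allowed. On the other hand, Jensen's inequality shows that $\log\kappa$ is at least the entropy of $\rho$. We put
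$$K=\kappa N_h/z,\qquad\bar\kappa=\min\{\kappa,K\}.$$
The notation $\tilde O$ hides factors polylogarithmic in $\alpha$, $D$, $\kappa$, $N/z$ and $1/\epsilon$.

### 2.1 Gradient based training without a spectral assumption

Our algorithm works with a square root of the unnormalized marginal, which is much cheaper to encode than $\sigma_v$. Let $h'$ be a copy of the hidden register, and define
$$J|x\rangle=|x\rangle_v\otimes N_h^{-1/2}\sum_i|i\rangle_h|i\rangle_{h'},\qquad A=e^{-H/2}J,\qquad M=A^\dagger A=\frac{Z}{N_h}\sigma_v .$$
For Hermitian $G$, let $B(G)=e^{-H/2}\Phi(G)J$, where $\Phi(G)$ is the average of $e^{-iHu}Ge^{iHu}$ defined in (5). For $t>0$, set
$$F_t=\begin{pmatrix}-tI&A\\A^\dagger&tI\end{pmatrix},\qquad \hat B(G)=\begin{pmatrix}0&B(G)\\B(G)^\dagger&0\end{pmatrix},\qquad|\phi_t\rangle=F_t^{-1}\begin{pmatrix}0\\|\rho\rangle\end{pmatrix}.$$
Identity operators on the remaining registers are implicit.

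**Lemma 2.** The gradient is
$$g_j=\int_0^\infty\langle\phi_t|\hat B(G_j)|\phi_t\rangle\,dt-\mathrm{Tr}[\sigma G_j].\tag{2}$$
Moreover,
$$\|F_t^{-1}\|\le\frac1t,\qquad\|\phi_t\|^2\le\min\{K,t^{-2}\},\qquad\|B(G)\|\le\|G\|\min\{1,\sqrt{Z/N_h}\}.\tag{3}$$

The integrand in (2) is bounded near $t=0$ in terms of $K$ alone, so the integral can be truncated whatever the spectrum of $\sigma_v$. Small values of $t$ remain expensive, because $F_t$ is then ill conditioned.

We therefore cut the integral into the intervals $I_k=[2^k\tau,2^{k+1}\tau]$, where $\tau=K^{-1/2}$. The circuit for $I_k$ costs up to $2^{|k|}$ times as much as the circuit for $I_0$. We arrange that its normalization is $2^{|k|}$ times smaller, so that it needs $2^{|k|}$ times fewer runs. Every scale then obeys the same cost bound.

> **Algorithm 1: Gradient estimation scale by scale**
>
> **Input:** The oracles and numbers of Definition 1.
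> **Output:** An estimate $\mathcal G$ of $g$.
>
> 1. Estimate $Z$, and increase $z$ so that $z\le Z\le2z$. Set $b=\min\{1,\sqrt{2z/N_h}\}$ and $\tau=K^{-1/2}$.
> 2. Estimate the $D$ numbers $\mathrm{Tr}[\sigma G_j]$ together, using Lemma 9.
> 3. For each $k$ with $2^{|k|}=O(b\sqrt K/\epsilon)$, encode $|\phi_t\rangle$ for $t\in I_k$. If $k\ge0$, invert $F_t$ directly. If $k<0$, precondition with $F_\tau$ and use Lemma 8.
> 4. For each such $k$, estimate the contributions of $I_k$ to (2) for all $j$ together.
> 5. Add the results of step 4 and subtract those of step 2.

**Theorem 3.** Algorithm 1 solves the gradient problem with
$$\tilde O\!\left(\frac{\alpha\sqrt D}{\epsilon}\Big(\sqrt{N/z}+\sqrt{K\bar\kappa}\Big)\right)\tag{4}$$
queries to $O_H$, $\tilde O(\sqrt{D\bar\kappa}/\epsilon)$ queries to $O_\rho$, and $\tilde O(D\sqrt K/\epsilon)$ queries to $O_G$.

Note that $\sqrt{K\bar\kappa}\le\kappa\sqrt{N_h/z}$, with equality when $z\le N_h$. In the sparse setting of [1], the oracle $O_G$ can be dispensed with.

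**Corollary 4.** Suppose that the matrices $H(\theta')$ share a $d$-sparse pattern. Suppose also that an oracle returns the positions and values of their entries, with $\theta'$ allowed in superposition. Then the total number of queries to this oracle is at most $\sqrt n$ times (4), with $\alpha=d\max\{1,\|H\|\}$.

### 2.2 Training with a given Gibbs state preparation

The factors $\sqrt{N/z}$ and $\sqrt{N_h/z}$ are the price of an unstructured Hamiltonian. They disappear if a preparation routine is available.

**Theorem 5.** Suppose we may also call a unitary $O_\sigma$ that prepares a purification of $\sigma$, together with its inverse and controlled versions. Then the gradient problem can be solved with $\tilde O(\kappa^2\sqrt D/\epsilon^2)$ queries to $O_\sigma$ and $O_\rho$, $\tilde O(\alpha\sqrt{D\kappa}/\epsilon)$ queries to $O_H$, and $\tilde O(D\sqrt\kappa/\epsilon)$ queries to $O_G$. These bounds, including their logarithms, do not depend on $N$ or $z$.

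The other gates number polynomially many per query. Efficient Gibbs state preparation thus gives efficient gradient estimation whenever $\kappa$ is polynomial.

### 2.3 Lower bounds

The hard machines have two parts. An unknown diagonal part stores $D$ counting problems in the small eigenvalues of $\sigma_v$. A known non-commuting part makes the gradient respond to these eigenvalues with a gain of about $\sqrt\kappa$.

**Theorem 6.** Let $D\ge1$ and $R\ge4$ be powers of two, let $\kappa\ge17D$, and let $\epsilon\in(0,1/2]$. Put $\beta=5\ln(\kappa R/\epsilon)$ and $\ell=\beta\log_2(2D)$. Assume that
$$\alpha\ge\ell,\qquad\epsilon\le\frac{\sqrt{\kappa/D}}{2016\,\ell}.$$
There are instances with $N_h/z=R$ and $N/z=4DR$ on which every algorithm for the gradient problem obeys the following bounds.

(a) It makes $\Omega\big(\alpha\kappa\sqrt{DR}/(\epsilon\beta\ell)\big)$ queries to $O_H$, even if $\rho$ and the $G_j$ are known. If it has the oracle of Corollary 4 instead, it makes $\Omega\big(\kappa\sqrt{DR}/(\epsilon\ell)\big)$ queries, where $d=\log_2D+4$ and $\|H\|\le\ell$.

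(b) It makes $\Omega\big(\sqrt{D\kappa}/(\epsilon\ell)\big)$ queries to $O_\rho$, even if $H$ and the $G_j$ are known.

In these instances the $G_j$ are Pauli strings, the operators on the hidden units commute, and $\sigma_v\succeq I/\kappa$.

Here $\bar\kappa=\kappa$ and $\sqrt{N/z}\le\kappa\sqrt R=\sqrt{K\bar\kappa}$. The Hamiltonian and data bounds of Theorem 3 are therefore optimal up to logarithms, and one algorithm attains both.

To cover $z>N_h/4$, start from $R=4$ and append uncoupled visible qubits. Each one doubles $z$ and $\kappa$, and leaves $g$, $K$ and $N/z$ unchanged. Thus $\bar\kappa$ stays between $K/4$ and $K$, and the bounds still match.

The first term of (4) is needed as well.

**Theorem 7.** Let $D\ge1$ and $N_v\ge2$ be powers of two. Let $\epsilon\le1/(672\sqrt D)$ and $\alpha\ge\beta:=\ln(DN_v/\epsilon)$. There are instances with $z=N_h$ and $\kappa=3$ that require $\Omega\big(\alpha\sqrt{DN/z}/(\epsilon\beta)\big)$ queries to $O_H$, even if $\rho$ and the $G_j$ are known.

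Theorem 6 also shows that the dependence on conditioning omitted from [1, Theorem 5] is unavoidable. Take $D=1$, $R=4$ and $\epsilon=1/10$. Shift $H$ by $I$, and append two uncoupled visible qubits so that $\|\sigma_v\|<1/\pi$, as that theorem requires. Then $d$, $N/z$ and $\|\partial_\theta\sigma_v\|$ are $O(1)$, while $\|H\|$ and $n_h$ are $O(\log\kappa)$. Read literally, the bound in [1] would be polylogarithmic in $\kappa$, whereas $\Omega(\kappa/\log\kappa)$ sparse queries are necessary.

## 3 Conclusion

The cost of a gradient for a quantum Boltzmann machine with hidden units is controlled by the average of $\sigma_v^{-1}$ over the data. In terms of this quantity, one algorithm is optimal up to logarithms for both Hamiltonian and data queries, throughout the range of Theorem 6. This gives the lower bounds and the $\sqrt D$ scaling asked for in [1]. For block-encoded Hamiltonians it also shows that linear scaling in the norm is necessary.

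Some questions remain open. We have not shown that Theorem 5 or the number of queries to $O_G$ is optimal. Our sparse lower bound has polylogarithmic $d$ and $\|H\|$, so it does not fix the dependence on these two parameters. Theorem 6 also leaves out the case $D\gg\kappa$.

## References

[1] N. Wiebe and L. Wossnig. Generative training of quantum Boltzmann machines with hidden units. arXiv:1905.09902.

[2] M. H. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy and R. Melko. Quantum Boltzmann machine. Phys. Rev. X 8, 021050 (2018).

[3] M. Kieferová and N. Wiebe. Tomography and generative training with quantum Boltzmann machines. Phys. Rev. A 96, 062327 (2017).

[4] L. Coopmans and M. Benedetti. On the sample complexity of quantum Boltzmann machine learning. Commun. Phys. 7, 274 (2024).

[5] T. Kimura, K. Kato and M. Hayashi. Structured quantum learning via em algorithm for Boltzmann machines. arXiv:2507.21569.

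[6] M. M. Wilde. Fundamentals of quantum Boltzmann machine learning with visible and hidden units. arXiv:2512.19819.

[7] J. van Apeldoorn, A. Gilyén, S. Gribling and R. de Wolf. Quantum SDP-solvers: better upper and lower bounds. Quantum 4, 230 (2020).

[8] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.

[9] M. B. Hastings. Quantum belief propagation. Phys. Rev. B 76, 201102 (2007).

[10] A. Gilyén and T. Li. Distributional property testing in a quantum world. ITCS 2020.

[11] A. M. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086.

[12] G. H. Low and Y. Su. Quantum linear system algorithm with optimal queries to initial state preparation. arXiv:2410.18178.

[13] A. M. Dalzell, J. Li and Y. Su. Faster quantum linear system solver beyond the condition number. arXiv:2607.07691.

[14] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett. 95, 050501 (2005).

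[15] A. Gilyén, S. Arunachalam and N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. SODA 2019.

[16] W. J. Huggins et al. Nearly optimal quantum algorithm for estimating multiple expectation values. Phys. Rev. Lett. 129, 240501 (2022).

[17] J. van Apeldoorn, A. Cornelissen, A. Gilyén and G. Nannicini. Quantum tomography using state-preparation unitaries. SODA 2023.

[18] A. Ambainis. Quantum lower bounds by quantum arguments. J. Comput. Syst. Sci. 64, 750 (2002).

[19] A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. STOC 1999.

[20] J. van Apeldoorn. Quantum probability oracles and multidimensional amplitude estimation. TQC 2021.

[21] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 53 (2002).

## 4 Supplemental material

### 4.1 Mathematical preliminaries

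The function $\gamma(u)=\frac2\pi\ln|\coth(\pi u/2)|$ is a probability density with exponential tails. The belief propagation formula ([9]; [6, Lemma 1]) is
$$\partial_je^{-H}=-\tfrac12\{\Phi(G_j),e^{-H}\},\qquad\Phi(G)=\int_{\mathbb R}\gamma(u)\,e^{-iHu}Ge^{iHu}\,du .\tag{5}$$
In particular, $\Phi(G)$ is Hermitian and $\|\Phi(G)\|\le\|G\|$. The derivative of the logarithm at $Y\succ0$ in the direction $E$ is [6, Lemma 3]
$$\mathcal L_Y(E)=\int_0^\infty(Y+s)^{-1}E(Y+s)^{-1}ds .\tag{6}$$

We use the following facts from [8].

**(F1)** Encodings can be combined into adjoints, products, linear combinations and block matrices, with one call to each constituent. Normalizations multiply for products and add for sums, and can always be increased. A circuit preparing a pure state gives a $1$-encoding of each of its marginals with two calls.

**(F2)** For $0<b\le a$ there is an odd real polynomial $p$ of degree $O(\frac ab\log\frac a{b\eta})$ such that $|p|\le1$ on $[-1,1]$ and $|p(x)-ax/(2b)|\le\eta$ for $|x|\le b/a$. It can be applied to the singular values of an encoded matrix with $O(\deg p)$ calls. In particular, if $\|X\|\le b$, then $\tilde O(a/b)$ calls to an $a$-encoding of $X$ give a $2b$-encoding.

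**(F3)** If $\|X^{-1}\|\le\mu$, then $\tilde O(a\mu)$ calls to an $a$-encoding of $X$ give an $O(\mu)$-encoding of $X^{-1}$.

**(F4)** For Hermitian $X$, the unitary $e^{iXu}$ takes $\tilde O(1+a|u|)$ calls to an $a$-encoding. The time may be held in a control register, in which case its largest value sets the cost. If $X\succeq0$, an $O(1)$-encoding of $e^{-X/2}$ takes $\tilde O(1+a)$ calls.

Each construction has an error $\eta$ that enters its cost only through powers of $\log(1/\eta)$. An input error $\eta$ changes the output of a singular value transformation by $O(\sqrt\eta\,\deg p)$ [8, Lemma 22]. We nest a bounded number of constructions, each with polynomially many calls, so an inverse polynomial $\eta$ suffices at every level. We therefore treat the constructions as exact and absorb the logarithms in $\tilde O$.

Truncating and discretizing (5) gives a $1$-encoding of $\Phi(G)$ from one call to a $1$-encoding of $G$ and $\tilde O(\alpha)$ queries to $O_H$.

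### 4.2 Inversion with a bound on the solution

**Lemma 8.** Let $F$ be invertible and let $r$ be a matrix, with $\|F^{-1}\|\le\mu$ and $\|F^{-1}r\|\le\nu$. Given $a$-encodings of $F$ and $r/\nu$, an $O(\nu)$-encoding of $F^{-1}r$ takes $\tilde O(a\mu)$ calls to each.

*Proof.* Consider
$$E=\begin{pmatrix}F&-r/\nu\\0&I/\mu\end{pmatrix},\qquad E^{-1}=\begin{pmatrix}F^{-1}&\mu F^{-1}r/\nu\\0&\mu I\end{pmatrix}.$$
Since $1/\mu\le\|F\|\le a$, the matrix $E$ has a $3a$-encoding. Each block of $E^{-1}$ has norm at most $\mu$, so $\|E^{-1}\|\le2\mu$. Apply (F3) and select the upper right block. ∎

### 4.3 Estimating all components together

**Lemma 9.** Let $f$ be a real linear functional on Hermitian matrices with $|f(G)|\le w\|G\|$, and let $0<\epsilon\le w$. Suppose that a circuit turns any $1$-encoding of a Hermitian $G$ into an $O(w)$-encoding of $f(G)$. Then $\tilde O(w\sqrt D\log(1/\delta)/\epsilon)$ runs of this circuit estimate all the $f(G_j)$ to error $\epsilon$, with failure probability at most $\delta\le1/3$. Each call that the circuit makes to the encoding of $G$ costs $\tilde O(\sqrt D)$ queries to $O_G$.

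*Proof.* Choose a power of two $Q\in[32w/\epsilon,64w/\epsilon)$. Let $x_1,\dots,x_D$ range independently and uniformly over the symmetric grid $\{(i+\frac12)/Q-\frac12:0\le i<Q\}$. Put $G(x)=\sum_jx_jG_j$ and $T=2\pi Q/(3w)=O(1/\epsilon)$.

The state
$$Q^{-D/2}\sum_xe^{iTf(G(x))}|x\rangle\tag{7}$$
is a product of phase estimation states for the phases $f(G_j)/(3w)\in[-\frac13,\frac13]$. For each $j$, an inverse Fourier transform returns the phase to within $5/Q$ with probability at least $5/6$. This gives $f(G_j)$ to within $\epsilon$. If (7) is prepared with error at most $1/12$, each probability is still at least $3/4$, and medians over $O(\log(D/\delta))$ repetitions suffice.

It remains to prepare (7). Fix an integer $k\ge1$ and put $\Gamma=\sqrt{kD}$. One query to $O_G$ gives a $kD$-encoding of $G(x)$, controlled on $x$. Take $p$ from (F2) with $a=kD$ and $b=\Gamma$. This gives a $2\Gamma$-encoding of the Hermitian matrix $\tilde G(x)=2\Gamma\,p(G(x)/(kD))$, and hence an $O(w\Gamma)$-encoding of $f(\tilde G(x))$. By (F4), the phase $e^{iTf(\tilde G(x))}$ takes $\tilde O(w\Gamma/\epsilon)$ runs.

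We now bound the effect of $E(x)=G(x)-\tilde G(x)$. Every monomial in the $x_j$ has nonnegative mean, and every product of the $G_j$ has norm at most one. Comparison with Gaussians of variance $1/4$ therefore gives
$$\big\|\mathbb E\,G(x)^{2k}\big\|\le\mathbb E\Big(\sum_jx_j\Big)^{2k}\le(2k-1)!!\,(D/4)^k\le2^{-k}\Gamma^{2k}.$$
An eigenvalue $u$ of $G(x)$ is moved by at most $2\Gamma\eta$ if $|u|\le\Gamma$, and by at most $3|u|$ otherwise. Hence
$$E(x)^2\preceq4\Gamma^2\eta^2I+9\Gamma^2\big(G(x)/\Gamma\big)^{2k}.$$
Write $f(G)=\mathrm{Tr}[\Xi G]$, with $\Xi$ Hermitian and $\|\Xi\|_1\le w$. Cauchy–Schwarz gives $f(E)^2\le w\,\mathrm{Tr}[|\Xi|E^2]$. The squared error in (7) is thus at most
$$T^2\,\mathbb E f(E(x))^2\le T^2w^2kD\,(4\eta^2+9\cdot2^{-k}).$$
This is below $1/200$ for a suitable $k=O(\log(2wD/\epsilon))$ and an inverse polynomial $\eta$. The degree of $p$ is then $\tilde O(\sqrt D)$. ∎

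**Lemma 10.** Let $\Lambda\ge1$, $\tau>0$ and $a_t=\Lambda\min\{1/\tau,\tau/t^2\}$. Let $f_t$ be real linear functionals, continuous in $t$, with $|f_t(G)|\le a_t\|G\|$. Suppose that on each $I_k=[2^k\tau,2^{k+1}\tau]$ a circuit controlled on $t$ turns a $1$-encoding of $G$ into an $O(a_t)$-encoding of $f_t(G)$. Put $k_0=\lceil\log_2(4\Lambda/\epsilon)\rceil$.

Then all the integrals $\int_0^\infty f_t(G_j)\,dt$ can be estimated to error $\epsilon$, with probability at least $9/10$, using $\tilde O(2^{-|k|}\Lambda\sqrt D/\epsilon)$ runs on $I_k$ for each $-k_0\le k<k_0$.

*Proof.* Each of the two omitted tails is at most $2^{-k_0}\Lambda\le\epsilon/4$. Also,
$$|I_k|\max_{t\in I_k}a_t\le w_k:=2^{-|k|}\Lambda .$$
A uniform superposition over a fine grid in $I_k$ therefore gives an $O(w_k)$-encoding of $\int_{I_k}f_t(G)\,dt$ in one run. The grid size does not affect the number of queries. Apply Lemma 9 to each interval, with error $\epsilon/(4k_0)\le w_k$ and failure probability $1/(20k_0)$. ∎

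In both applications below, $t$ enters the circuit only through the coefficients of linear combinations, once all norm bounds are set to their worst values on $I_k$. The derivative of $f_t$ is polynomially bounded on the intervals used, so the grid needs only logarithmically many qubits.

### 4.4 Deferred proofs

#### 4.4.1 Derivation of the gradient formula

*Proof of Lemma 2.* For any operator $X$ on the visible and hidden registers, $J^\dagger XJ=\mathrm{Tr}_hX/N_h$. Hence $M=\mathrm{Tr}_he^{-H}/N_h$, and (5) gives
$$\partial_jM=-\tfrac12\big(A^\dagger B(G_j)+B(G_j)^\dagger A\big).$$
Up to a constant, the objective is $-\mathrm{Tr}[\rho\log M]+\log Z$, and $\partial_j\log Z=-\mathrm{Tr}[\sigma G_j]$. Substituting $s=t^2$ in (6) gives
$$g_j+\mathrm{Tr}[\sigma G_j]=\int_0^\infty2t\,\mathrm{Re}\,\langle\rho|(M+t^2)^{-1}A^\dagger B(G_j)(M+t^2)^{-1}|\rho\rangle\,dt .\tag{8}$$

The matrix $F_t$ is Hermitian, and $F_t^2=\mathrm{diag}(AA^\dagger+t^2,M+t^2)$. Thus $\|F_t^{-1}\|\le1/t$, and
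$$|\phi_t\rangle=\begin{pmatrix}A(M+t^2)^{-1}|\rho\rangle\\ t(M+t^2)^{-1}|\rho\rangle\end{pmatrix}.$$
The integrand of (8) is therefore $\langle\phi_t|\hat B(G_j)|\phi_t\rangle$, which proves (2).

The same expression gives $\|\phi_t\|^2=\mathrm{Tr}[\rho(M+t^2)^{-1}]$. This is at most $t^{-2}$, and also at most $\mathrm{Tr}[\rho M^{-1}]\le\kappa N_h/Z\le K$.

Finally, $H\succeq0$ gives $\|B(G)\|\le\|G\|$, while
$$\|B(G)\|^2\le\mathrm{Tr}[B(G)^\dagger B(G)]=\frac{\mathrm{Tr}[\Phi(G)^2e^{-H}]}{N_h}\le\|G\|^2\frac Z{N_h}.\qquad∎$$

#### 4.4.2 Operationalizing the gradient formula

*Proof of Theorem 3.* We follow the steps of Algorithm 1.

*The partition function and the thermal averages.* Applying $e^{-H/2}$ to half of a maximally entangled state gives $\sqrt{Z/N}$ times a purification of $\sigma$. Using $\tilde O(\alpha\sqrt{N/z})$ queries, amplitude estimation [21] finds $\hat z$ such that $z\le\hat z\le Z\le2\hat z$ with probability at least $9/10$. Replacing $z$ by $\hat z$ only lowers the claimed bounds, so we assume $Z\le2z$.

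Fixed-point amplitude amplification [8] prepares the purification at the same cost. Lemma 9 with $w=1$ then estimates all the $\mathrm{Tr}[\sigma G_j]$ to error $\epsilon/2$, with probability at least $9/10$. It uses $\tilde O(\alpha\sqrt{DN/z}/\epsilon)$ queries to $O_H$ and $\tilde O(D/\epsilon)$ queries to $O_G$.

*Parameters.* Put
$$\Lambda=b\sqrt K=\sqrt{\min\{K,2\kappa\}}.$$
We have $\kappa\ge1$, and $K\ge\mathrm{Tr}[\rho M^{-1}]\ge1$ because $M\preceq I$. Hence
$$1\le\Lambda\le\sqrt{2\bar\kappa},\qquad\tau\le1,\qquad1/b\le\sqrt K .$$
By (3), the functionals $f_t(G)=\langle\phi_t|\hat B(G)|\phi_t\rangle$ satisfy the bound of Lemma 10, with $a_t=b\min\{K,t^{-2}\}$.

*Encoding $\hat B(G)$.* The definition of $B(G)$ gives an $O(1)$-encoding with one call to $G$ and $\tilde O(\alpha)$ queries to $O_H$. By (3) and (F2), we can amplify it to an $O(b)$-encoding of $\hat B(G)$. This takes $\tilde O(1/b)$ calls to $G$ and $\tilde O(\alpha/b)\le\tilde O(\alpha\sqrt K)$ queries to $O_H$.

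*Encoding $|\phi_t\rangle$ for $t\ge\tau$.* The matrix $F_t$ has an $O(1+t)$-encoding that uses $\tilde O(\alpha)$ queries. By (F3), $F_t^{-1}$ has an $O(1/t)$-encoding that uses $\tilde O(\alpha\sqrt K)$ queries. One query to $O_\rho$ then gives an $O(1/t)$-encoding of $|\phi_t\rangle$.

*Encoding $|\phi_t\rangle$ for $t\le\tau$.* Let $\Sigma=\mathrm{diag}(-I,I)$ and $r=(0,|\rho\rangle)^{T}$. Since $F_t=F_\tau-(\tau-t)\Sigma$, the matrix $P_t=F_tF_\tau^{-1}$ satisfies
$$P_t=I-(\tau-t)\Sigma F_\tau^{-1},\qquad P_t^{-1}=I+(\tau-t)\Sigma F_t^{-1}.$$
The first identity gives an $O(1)$-encoding of $P_t$ with $\tilde O(\alpha\sqrt K)$ queries to $O_H$. The second, together with (3), gives
$$\|P_t^{-1}\|\le\tau/t,\qquad\|P_t^{-1}r\|\le1+\tau\|\phi_t\|\le2 .$$
Lemma 8 now gives an $O(1)$-encoding of $P_t^{-1}r$ with $\tilde O(\tau/t)$ calls to $P_t$ and to $O_\rho$. Since $|\phi_t\rangle=F_\tau^{-1}P_t^{-1}r$, we obtain an $O(\sqrt K)$-encoding of $|\phi_t\rangle$.

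*Total cost.* Multiplying these encodings gives an $O(a_t)$-encoding of $f_t(G)$. One run on $I_k$ uses

- $\tilde O(2^{|k|}\alpha\sqrt K)$ queries to $O_H$,
- $\tilde O(2^{|k|})$ queries to $O_\rho$,
- $\tilde O(1/b)$ calls to $G$.

Lemma 10, applied with error $\epsilon/2$, asks for $\tilde O(2^{-|k|}\Lambda\sqrt D/\epsilon)$ runs on each of logarithmically many intervals. The three totals are
$$\tilde O\big(\alpha\Lambda\sqrt{DK}/\epsilon\big),\qquad\tilde O\big(\Lambda\sqrt D/\epsilon\big),\qquad\tilde O\big(\sqrt{DK}/\epsilon\big).$$
Each call to $G$ costs $\tilde O(\sqrt D)$ queries to $O_G$. With $\Lambda\le\sqrt{2\bar\kappa}$, these are the stated bounds. The total failure probability is at most $3/10$. ∎

*Proof of Corollary 4.* A $d$-sparse matrix whose entries have modulus at most $a$ has a $da$-encoding that uses $O(1)$ queries [8, Lemma 48]. This supplies $O_H$.

In Lemma 9, the entries of $G(x)=H(\theta+x)-H(\theta)$ can also be computed with $O(1)$ queries. Each is a sum of $D$ independent centered terms of modulus at most $1/2$. By Hoeffding's inequality and a union bound, all entries have modulus at most $\Gamma'=\Gamma+O(\sqrt{D\log(N/\eta)})$, except on a fraction $\eta$ of the grid.

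Replace any larger entry by zero, and apply (F2) with $a=d\Gamma'$ and $b=\Gamma$. The exceptional grid points add at most $4\eta$ to the squared error in (7). A call to $G$ now costs $\tilde O(d\sqrt n)$ queries. There are $\tilde O(\sqrt{DK}/\epsilon)$ such calls, and $d\le\alpha$, so the claim follows. ∎

#### 4.4.3 Using a given Gibbs state preparation

*Proof of Theorem 5.* Let $O_\sigma$ prepare $|\psi\rangle$. Let $e$ denote all its registers other than the visible one, and let $\sigma_e$ be the marginal on $e$. Put $T_t=(\sigma_v+t^2)^{-1}$ and $\nu_t=\min\{\sqrt\kappa,1/t\}$. Equations (5) and (6) give
$$g_j+\mathrm{Tr}[\sigma G_j]=\int_0^\infty f_t(G_j)\,dt,\qquad f_t(G)=2t\,\mathrm{Re}\,\langle\psi|\Phi(G)\,T_t\rho T_t|\psi\rangle .$$

Write $|\rho\rangle=\sum_i\sqrt{p_i}\,|\rho_i\rangle|i\rangle$ in Schmidt form. Define a map from its purifying register to $e$ by
$$V|i\rangle=\sqrt{p_i}\,(\langle\rho_i|\otimes I)|\psi\rangle .$$
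Applying $O_\sigma$ and then $O_\rho^\dagger$ is a $1$-encoding of $V$.

Let $V_t=(\sigma_e+t^2)^{-1}V$. The Schmidt decomposition of $|\psi\rangle$ shows that $(\sigma_e+t^2)^{-1}|\psi\rangle=T_t|\psi\rangle$. Hence $V_t|i\rangle=\sqrt{p_i}\,(\langle\rho_i|T_t\otimes I)|\psi\rangle$, and
$$T_t\rho T_t|\psi\rangle=(I\otimes V_t)\,T_t|\rho\rangle .$$
The two factors satisfy
$$\|V_t\|^2\le\mathrm{Tr}[\rho T_t\sigma_vT_t]\le\mathrm{Tr}[\rho T_t]\le\nu_t^2,\qquad\big\|T_t|\rho\rangle\big\|^2=\mathrm{Tr}[\rho T_t^2]\le\nu_t^2/t^2 .$$

Apply Lemma 8 to each factor, with $a=1+t^2$ and $\mu=t^{-2}$. This is allowed because both $1/\nu_t$ and $t/\nu_t$ are at most $1+t^2$. We obtain an $O(\nu_t^2)$-encoding of $f_t(G)$. It uses $\tilde O(1+t^{-2})$ queries to $O_\sigma$ and $O_\rho$, $\tilde O(\alpha)$ queries to $O_H$, and $O(1)$ calls to $G$.

Since $|f_t(G)|\le2\nu_t^2\|G\|$, Lemma 10 applies with $\tau=\kappa^{-1/2}$, $\Lambda=2\sqrt\kappa$ and error $\epsilon/2$. The total number of runs is $\tilde O(\sqrt{D\kappa}/\epsilon)$, which gives the bounds for $O_H$ and $O_G$. As $2^{k_0}=O(\sqrt\kappa/\epsilon)$, the number of state preparations is
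$$\sum_{-k_0\le k<k_0}\tilde O\!\left(\frac{2^{-|k|}\sqrt{D\kappa}}{\epsilon}\,(1+4^{-k}\kappa)\right)=\tilde O\!\left(\frac{\kappa^2\sqrt D}{\epsilon^2}\right).$$
Lemma 9 estimates the numbers $\mathrm{Tr}[\sigma G_j]$ within the same bounds. ∎

#### 4.4.4 An adversary bound for many counting problems

Let $D=2^q$, and index the gradient by $j\in\{0,1\}^q$. Fix integers $0\le m<L$. An input $x$ consists of strings $x_y\in\{0,1\}^L$, one for each $y\in\{0,1\}^q$. Each has Hamming weight $m$ or $m+1$, and we set $w_y=-1$ or $w_y=+1$ accordingly.

**Lemma 11.** Let $O_x$ be unitaries, and let $\Pi_p$ be mutually orthogonal projectors, one for each bit position $p$. Assume the following.

1. If $x$ and $x'$ differ only at $p$, then $O_x-O_{x'}=\Pi_p(O_x-O_{x'})\Pi_p$ and $\|O_x-O_{x'}\|\le\eta$.
2. There are numbers $\omega_j\ge1$ independent of $x$, and numbers $C_y(x)\ge7\epsilon/\sqrt D$, such that
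$$\Big|g_j(x)-\omega_j\sum_y(-1)^{j\cdot y}w_yC_y(x)\Big|\le\epsilon\quad\text{for all }j.$$

Then estimating all the $g_j(x)$ to error $\epsilon$, with probability at least $2/3$, takes at least $D\sqrt{(m+1)(L-m)}/(50\eta)$ queries to $O_x$.

*Proof.* From an estimate $\mathcal G$, form $\hat C_y=D^{-1}\sum_j(-1)^{j\cdot y}\mathcal G_j/\omega_j$, and guess that $w_y$ is its sign. If $\mathcal G$ is accurate, Parseval's identity gives
$$\sum_y(\hat C_y-w_yC_y)^2\le4\epsilon^2 ,$$
so at most $4D/49$ guesses are wrong. On every input, the expected fraction of wrong guesses is therefore at most $\frac13+\frac23\cdot\frac4{49}<\frac25$.

Join two strings of weights $m$ and $m+1$ if they differ in one bit. This bipartite graph is biregular, so its adjacency matrix has norm $\zeta=\sqrt{(m+1)(L-m)}$, attained at a nonnegative unit eigenvector. Let $\mathsf A_y$ be this matrix acting on $x_y$, and let $\xi$ be the $D$-fold tensor power of the eigenvector.

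Defer all measurements, and let $|\psi_x\rangle$ be the current state of the algorithm on input $x$. Define
$$|\Psi\rangle=\sum_x\xi_x|x\rangle|\psi_x\rangle,\qquad W=\sum_y\langle\Psi|\mathsf A_y|\Psi\rangle .$$
Initially $W=D\zeta$, and only queries change it.

If $x$ and $x'$ differ only at $p$, then $O_x^\dagger O_{x'}-I$ has norm at most $\eta$ and is supported on $\Pi_p$ on both sides. The same holds for inverse and controlled queries. Summing over ordered adjacent pairs, one query changes $W$ by at most
$$\eta\sum_{x\sim x'}\xi_x\xi_{x'}\|\Pi_p\psi_x\|\,\|\Pi_p\psi_{x'}\|\le\eta\sum_x\xi_x^2\sum_p\|\Pi_p\psi_x\|^2\le\eta .$$

In the final state, let $e_y$ be the probability that the guess for $w_y$ is wrong. The matrix $\mathsf A_y$ flips $w_y$ and leaves the guess unchanged, so it exchanges the subspaces where the guess is right and wrong. Hence $\langle\Psi|\mathsf A_y|\Psi\rangle\le2\zeta\sqrt{e_y(1-e_y)}$. The mean of the $e_y$ is below $2/5$, so concavity gives $W\le2\sqrt{0.24}\,D\zeta<0.98\,D\zeta$. At least $D\zeta/(50\eta)$ queries were therefore made. ∎

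#### 4.4.5 The hard machines

*Proof of Theorem 6.* Set
$$m=\left\lfloor\frac{\sqrt{\kappa/D}}{2016\,\ell\epsilon}\right\rfloor\ge1 .$$
Let $z$ be the power of two in $(\kappa m/2,\kappa m]$, and put $N_h=Rz$, $N_v=4D$ and $L=N_h/4$. Then $L\ge2m$ and $N\le R\kappa^{5/2}/\epsilon$. The choice of $\beta$ gives
$$N^2e^{-\beta}\le\epsilon .\tag{9}$$

*Construction.* The visible register consists of a flag qubit $f$, a qubit $c$, and a $q$-qubit register $y$. The hidden basis states are $|a,i\rangle$, with $a=\pm1$ and $1\le i\le N_h/2$. Write $\mathsf X,\mathsf Z$ for Pauli matrices, and let $\mathsf Z^j|y\rangle=(-1)^{j\cdot y}|y\rangle$. We work at $\theta=0$, with
$$H=\sum_{a,i}H_{a,i}\otimes|a,i\rangle\langle a,i|,\qquad G_j=\mathsf X_f\mathsf Z_c\mathsf Z^j\otimes\mathsf Z_a .$$
There are three kinds of hidden label.

- *Amplifiers* ($z/2$ values of $i$). Let $|u_a\rangle=\sqrt{1-m/z}\,|0\rangle+a\sqrt{m/z}\,|1\rangle$, and set
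$$H_{a,i}=\beta\sum_p\frac{I-\mathsf X_p}2+\beta\,(I-|u_a\rangle\langle u_a|)_f\otimes\frac{I+\mathsf X_c}2 ,$$
where $p$ runs over the $q+1$ qubits of $(c,y)$.
- *Counters* ($L$ values of $i$). Here $H_{a,i}$ is diagonal, with entries $0$ or $\beta$. For both values of $a$, the state $|f,c,y\rangle=|1,1,y\rangle$ has energy zero exactly when the bit of $x_y$ indexed by $i$ is $1$. Every other visible basis state has energy zero for a fixed set of $2m+1$ counter labels $(a,i)$.
- *Idle labels* (the rest). Here $H_{a,i}=\beta I$. Using $\alpha I$ instead would give $\|H\|=\alpha$ without affecting the bound for $O_H$.

Every nonzero eigenvalue of $H$ is at least $\beta$, and $\|H\|\le(q+1)\beta=\ell$. All the matrices $H(\theta')$ share a $(q+4)$-sparse pattern.

Let $|+\rangle$ be the uniform superposition on $(c,y)$, and put $|\chi_j\rangle=\mathsf Z_c\mathsf Z^j|+\rangle$. The kernel of an amplifier block is spanned by $|u_a\rangle|+\rangle$.

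*The promises.* Counting the states of zero energy and using (9),
$$z\le Z\le z+4D(2m+2)+1\le\kappa m+17Dm\le2\kappa m .$$
The counters alone give $\mathrm{Tr}_he^{-H}\succeq2mI$. Hence $\sigma_v\succeq I/\kappa$, and the promise involving $\kappa$ holds for every $\rho$.

*Reduction to one block.* Each $H_{a,i}$ commutes with $\mathsf X_c$ or with $\mathsf Z_f$, and both of these anticommute with $G_j$. Thus $\mathrm{Tr}[\sigma G_j]=0$.

Conjugation by $\mathsf Z_f$ exchanges the amplifier blocks with $a=\pm1$ and fixes all other blocks. Thus $\mathrm{Tr}_he^{-H}$ is block diagonal in $f$. Let $Y$ and $\dot Y_j$ be the compressions of $\mathrm{Tr}_he^{-H}$ and of its $j$th derivative to $f=1$. For data supported on $f=1$, equation (6) gives
$$g_j=-\mathrm{Tr}[\rho\,\mathcal L_Y(\dot Y_j)].$$

Keeping only the kernel of $H$ replaces $Y$ by
$$Y^0=\Delta+m|+\rangle\langle+| .$$
Here $\Delta$ is diagonal, with entry $2m+1$ at $(c,y)=(0,y)$ and entry $2m+1+w_y$ at $(1,y)$. We have $Y\succeq Y^0\succeq I$ and $\|Y-Y^0\|\le N_he^{-\beta}$.

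For $\dot Y_j$ we use Duhamel's formula,
$$\partial_je^{-H}=-\int_0^1e^{-uH}G_je^{-(1-u)H}du .$$
Counters and idle labels contribute nothing to $\dot Y_j$, because their blocks are diagonal and $G_j$ flips $f$.

In an amplifier block, $G_j$ maps the kernel vector to $a\mathsf X|u_a\rangle|\chi_j\rangle$. This is an eigenvector of energy $E_j=\beta(|j|+1)$, where $|j|$ is the Hamming weight. Put $\delta_j=(1-e^{-E_j})/E_j$ and $U=\sqrt{m(z-m)}$. We have $\langle1|a\mathsf X|u_a\rangle\langle u_a|1\rangle=U/z$. Summed over the $z$ amplifier blocks, the terms that involve the kernel therefore give
$$\dot Y_j^0=-\delta_jU\big(|\chi_j\rangle\langle+|+|+\rangle\langle\chi_j|\big).$$
The remaining terms have norm at most $e^{-\beta}$ in each block. So $\|\dot Y_j-\dot Y^0_j\|\le N_he^{-\beta}$, and also $\|\dot Y_j^0\|\le N_h$.

The resolvent identity in (6), together with (9), now yields
$$\|\mathcal L_Y(\dot Y_j)-\mathcal L_{Y^0}(\dot Y^0_j)\|\le\|\dot Y_j-\dot Y_j^0\|+\|Y-Y^0\|\,\|\dot Y_j^0\|\le\epsilon .$$
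Thus $g_j$ is within $\epsilon$ of $g_j^0=-\mathrm{Tr}[\rho\,\mathcal L_{Y^0}(\dot Y_j^0)]$. Since $1\le E_j\le\ell$ and $z-m\ge\kappa m/4$,
$$\omega_j:=2\ell\delta_j\ge1,\qquad U\ge m\sqrt\kappa/2 .\tag{10}$$

*Part (a).* Take the pure data state $|1\rangle_f|+\rangle$. Let $r(s)=\langle+|(\Delta+s)^{-1}|+\rangle$, so that $1/(4m+s)\le r(s)\le1/(2m)$. The Sherman–Morrison formula gives
$$(Y^0+s)^{-1}|+\rangle=\frac{(\Delta+s)^{-1}|+\rangle}{1+m\,r(s)} .$$
Subtracting the entries with $c=1$ from those with $c=0$ gives
$$\langle\chi_j|(\Delta+s)^{-1}|+\rangle=\frac1{2D}\sum_y\frac{(-1)^{j\cdot y}\,w_y}{(2m+1+s)(2m+1+w_y+s)} .$$
Substituting both identities in (6), we find $g_j^0=\omega_j\sum_y(-1)^{j\cdot y}w_yC_y$, where
$$C_y=\frac U{2\ell D}\int_0^\infty\frac{r(s)\,ds}{(1+m\,r(s))^2\,(2m+1+s)(2m+1+w_y+s)} .$$
By (10) and the choice of $m$,
$$C_y\ge\frac{m\sqrt\kappa}{4\ell D}\cdot\frac49\int_0^\infty\frac{ds}{(4m+s)^3}=\frac{\sqrt\kappa}{288\,\ell Dm}\ge\frac{7\epsilon}{\sqrt D}.$$
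This verifies the second hypothesis of Lemma 11.

For the first hypothesis, take
$$O_H=\begin{pmatrix}H/\alpha&\sqrt{I-H^2/\alpha^2}\\\sqrt{I-H^2/\alpha^2}&-H/\alpha\end{pmatrix}.\tag{11}$$
Flipping an input bit moves the energy of its two counter states between $0$ and $\beta$, and changes nothing else. Different bits control disjoint sets of states. So the hypothesis holds with $\eta=\sqrt2\,\beta/\alpha$. For the sparse oracle it holds with $\eta=2$, because each row of $H(\theta')$ depends on at most one input bit.

Finally,
$$(m+1)(L-m)\ge mL/2\ge m^2\kappa R/16 .$$
Lemma 11 gives $\Omega(Dm\sqrt{\kappa R}/\eta)=\Omega(\kappa\sqrt{DR}/(\epsilon\ell\eta))$ queries. This proves both claims in (a).

*Part (b).* Give every visible basis state exactly $2m+1$ fixed counter labels of zero energy. Then $H$ is known, the estimates above still hold, and $\Delta=(2m+1)I$. The vectors $|+\rangle$ and $|\chi_j\rangle$ are now eigenvectors of $Y^0$, so
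$$\mathcal L_{Y^0}(\dot Y_j^0)=\frac1m\ln\!\Big(\frac{3m+1}{2m+1}\Big)\,\dot Y_j^0 .$$
The logarithm is at least $1/4$.

Choose $\vartheta\in(0,\pi/4)$ with $\sin2\vartheta=112\,\ell\epsilon\sqrt{D/\kappa}$. For signs $w_y$, take the pure data state
$$|1\rangle_f\otimes\frac1{\sqrt D}\sum_y\big(\cos\vartheta\,|+\rangle_c+w_y\sin\vartheta\,|-\rangle_c\big)|y\rangle .$$
Its overlaps with $|+\rangle$ and $|\chi_j\rangle$ are $\cos\vartheta$ and $D^{-1}\sin\vartheta\sum_y(-1)^{j\cdot y}w_y$. By (10), $g_j^0$ has the form required in Lemma 11, with
$$C_y\ge\frac{\sqrt\kappa\,\sin2\vartheta}{16\,\ell D}=\frac{7\epsilon}{\sqrt D}.$$
Apart from fixed gates, $O_\rho$ rotates the qubit $c$ by the angle $w_y\vartheta$, controlled on $y$. Apply Lemma 11 to strings of length one and weight zero or one, with $\eta=2\sin\vartheta\le2\sin2\vartheta$. It gives $\Omega(D/\sin2\vartheta)=\Omega(\sqrt{D\kappa}/(\epsilon\ell))$ queries. ∎

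*Proof of Theorem 7.* Let $m=\lfloor1/(672\,\epsilon\sqrt D)\rfloor\ge1$, and let $z=N_h$ be the power of two in $[4Dm,8Dm)$. Put $L=N/(4D)\ge mN_v$. Note that $Ne^{-\beta}\le1$.

All operators in this proof are diagonal. Take $\rho=|0\rangle\langle0|$, and give energy zero to the $N_h$ basis states whose visible part is $|0\rangle$. At least $N/2$ basis states remain. Among them choose $2D$ disjoint groups of size $L$: one counter group and one reference group for each $y$.

A state in counter group $y$ has energy zero if the corresponding bit of $x_y$ is $1$, and energy $\beta$ otherwise. Each reference group has fixed energies in $[0,\beta]$, chosen so that its total Boltzmann weight is midway between the two possible weights of a counter group. All other states have energy $\beta$. Then
$$N_h\le Z\le N_h+2D(m+1)+1\le3N_h ,$$
so $\mathrm{Tr}[\rho\sigma_v^{-1}]=Z/N_h\le3$.

Let $G_j$ equal $-(-1)^{j\cdot y}$ on counter group $y$, $(-1)^{j\cdot y}$ on reference group $y$, and zero elsewhere. It vanishes on the states with visible part $|0\rangle$, so at $\theta=0$,
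$$g_j=-\mathrm{Tr}[\sigma G_j]=\frac{1-e^{-\beta}}{2Z}\sum_y(-1)^{j\cdot y}w_y .$$
The prefactor is at least $1/(96Dm)\ge7\epsilon/\sqrt D$. With the oracle (11), Lemma 11 gives
$$\Omega\big(D\sqrt{mL}\,\alpha/\beta\big)=\Omega\big(\alpha\sqrt{DN_v}/(\epsilon\beta)\big)$$
queries. Since $N_v=N/z$, this is the stated bound. ∎
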